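\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\mX}{\mathcal{X}}
\newcommand{\mV}{\mathcal{V}}
\newcommand{\mJ}{\mathcal{J}}
\newcommand{\mI}{\mathcal{I}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\dist}{\operatorname{dist}}

\begin{document}

\title{An Area Law for the Communication and Memory Cost of Cooperative Gaussian Process Field Mapping}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Robots that map a scalar field together aim at the accuracy of the Gaussian process posterior given all their data. This letter determines, up to logarithmic factors, how many bits they must exchange or remember to come within a constant factor of that accuracy for every sampling pattern. We consider $N$ observations, $T$ map points and a Mat\'ern field of non-integer smoothness $\nu$ in dimension $d$. The cost is $T$ when $\nu<1$. When $\nu>1$ it is $T^{(1-\gamma)/d}N^{\gamma}$ with $\gamma=(d-1)/(2\nu+d-1)$, which is the cost of resolving the field on a hypersurface. Both expressions are capped at $N^{d/(2\nu+d)}$. The lower bound covers all randomized interactive protocols and all one-pass algorithms. A deterministic online algorithm attains it, and its statistics can be fused by average consensus. In the plane, for $\nu=1/2,3/2,5/2,\dots$, the algorithm comes within a factor $1+\varepsilon$ of the centralized error at every map point, at the same order of cost.
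\end{abstract}

\section{INTRODUCTION}

A robot team that surveys light, temperature or a pollutant collects its measurements in different places and on different machines. Gaussian process regression (GPR) on the pooled measurements gives the best possible map under the prior, together with error bars \cite{rw}. Pooling is expensive, so practical systems compress their data and exchange summaries.

Ding, Zheng, Zhang and Liu \cite{ding} give a particularly economical scheme. Each robot retains a fixed number of observations and runs consensus on two numbers per test point. It uses the fused map to judge which of its observations repeat what the team already knows. Their theorem bounds the distance to a product-of-experts (PoE) map, which is itself an approximation. This leaves a basic question: \emph{how much must a team exchange and remember to be as accurate as centralized GPR at its test points, wherever the robots have sampled?} This letter answers the question for Mat\'ern fields.

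\subsection{Related Work}

Sparse GPR replaces the data by inducing variables, in batch \cite{titsias,burt} or online \cite{csato,koppel}. Leverage score sampling builds suitable dictionaries across machines \cite{squeak}. These methods approximate the whole posterior, whose effective dimension can be of order $N^{d/(2\nu+d)}$. Recent multi-robot methods fuse such representations by distributed optimization \cite{king} or belief propagation \cite{nabarro}.

Pointwise rules such as PoE \cite{deisenroth,ding} use only $O(T)$ numbers. Bachoc et al.\ \cite{bachoc} show that a class of variance-based rules can be inconsistent as the number of experts grows. Their result does not exclude other messages of the same length.

Bit lower bounds for distributed nonparametric regression are due to Zhu and Lafferty \cite{zhu} and Szab\'o and van Zanten \cite{szabo}. They concern global minimax risk when the machines hold identically distributed data. Liu \cite{liu} treats density estimation at a point when two parties see different coordinates of each sample. Here the sampling positions are arbitrary and private, and the benchmark is the posterior for those very positions.

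Several tools below are adapted from other work. The tree combines adaptive dyadic approximation \cite{birman}, node capacities as in the q-digest \cite{qdigest}, and distributed threshold counting \cite{count}. Lemma~\ref{lem:rigid} is a sublevel-set version of Yomdin's theorem on almost polynomial functions \cite{yomdin}. Lemma~\ref{lem:synth} is a case of spectral synthesis in Sobolev spaces \cite{adams}, which we prove directly. Lemma~\ref{lem:info} is a weighted, direct-sum variant of the inequality of Hadar, Liu, Polyanskiy and Shayevitz for estimating correlations \cite{hadar}.

\subsection{Main Contributions}
\begin{itemize}
\item An online rule identifies observations that are redundant for the whole team. The resulting map and error bars are within a constant factor of centralized GPR for every design and team size. The factor is $1+\varepsilon$ for the half-integer Mat\'ern kernels in the plane (Theorem~\ref{thm:up}).
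\item A matching lower bound holds for all protocols and all one-pass algorithms (Theorem~\ref{thm:low}). For $d\ge2$, the cost of a single test point jumps from polylogarithmic to polynomial in $N$ as the field becomes differentiable. No fixed-memory scheme can then stay within a constant factor of centralized GPR.
\end{itemize}

\section{Preliminaries And System Modeling}

\subsection{Problem Statement}

\textbf{(Field Model)} The workspace is $\mX=[0,1)^d$. The field $f$ is a centered Gaussian process with a known Mat\'ern kernel $\kappa$ of non-integer smoothness $\nu>0$. Put $m=\lfloor\nu\rfloor$ and $s=\nu+d/2$. The reproducing kernel Hilbert space is $H^s(\R^d)$, with norm
\[
\|u\|=c_\kappa\|(\lambda^2-\Delta)^{s/2}u\|_2
\]
for some $c_\kappa,\lambda>0$. The test set $Z$ consists of the centers of a partition of $\mX$ into $T$ equal cubes.

\textbf{(Observation Model)} A team of $p$ robots takes at most $N\ge2$ readings in total. Each reading $y_i$ is $f(x_i)$ plus independent Gaussian noise, and we choose units in which the noise variance is $1$. A \emph{design} specifies the positions $x_i\in\mX$, their order and their owners. It is arbitrary but does not depend on the readings. Initially, $(x_i,y_i)$ is known only to its owner.

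\textbf{(Resource Model)} The \emph{communication cost} counts transmitted bits, when robots may keep their own data and interact freely. The \emph{memory cost} counts the bits that a one-pass algorithm retains between observations. Computation and shared randomness are free.

Unless stated otherwise, constants in $\lesssim$ and $O(\cdot)$ depend only on $d$ and the kernel.

\subsection{Gaussian Process Regression}

The prior variance of a linear combination of values of $f$ equals its squared norm as a functional on $H^s$. The centralized posterior variance is
\begin{equation}\label{eq:v}
v(z)=\sup_{u\ne0}\frac{u(z)^2}{\|u\|^2+\sum_i u(x_i)^2},
\end{equation}
and no estimate of $f(z)$ has smaller mean squared error. We call a map $\hat\mu$ \emph{$\rho$-competitive} if, for every design,
\begin{equation}\label{eq:comp}
\E\big(\hat\mu(z)-f(z)\big)^2\le\rho\,v(z)\qquad\text{for all }z\in Z.
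\end{equation}
Its mean squared distance from the centralized posterior mean is then at most $(\rho-1)v(z)$.

Let $\bar d=d-1$ if $\nu>1$, and $\bar d=0$ if $\nu<1$. Both costs will be governed by
\begin{equation}\label{eq:S}
S=\min\big\{N^{d/(2\nu+d)},\ T\Lambda^{\gamma}\big\},\qquad
\Lambda=\frac{N}{T^{1+2\nu/d}},\qquad \gamma=\frac{\bar d}{2\nu+\bar d}.
\end{equation}
For $\nu>1$ we have $T\Lambda^\gamma=T^{(1-\gamma)/d}N^\gamma$.

\section{Distributed Sparse Gaussian Process Regression on a Moment Tree}

\subsection{Global evaluation of observations}

The robots share a tree of half-open dyadic cubes. Its roots are the cubes of side $2^{-j_0}$. A cube $Q$ of side $\ell_Q$ has \emph{capacity}
\[
c_Q=\big\lceil(2^{j_0}\ell_Q)^{-2\nu}\big\rceil .
\]
A dyadic cube $W\subseteq\mX$, whether or not it is in the tree, is a \emph{window} if $\dist(W,Z)\le A\ell_W$. Here $j_0\ge0$ and $A\ge1$ are parameters. Let $K_0$ be the integer constant of Lemma~\ref{lem:rigid}.

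A leaf $Q$ accepts observations until it is full. It is then \emph{split} if
\begin{equation}\label{eq:rule}
\text{some window }W\supseteq Q\text{ contains fewer than }K_0(\ell_W/\ell_Q)^{\bar d}\text{ split cubes of side }\ell_Q,
\end{equation}
and otherwise it is \emph{blocked}. A split cube keeps what it has accepted, and later observations go to its $2^d$ children. Observations that arrive in a blocked cube are discarded.

To see the reason for \eqref{eq:rule}, note that data close to a hypersurface can leave the slope across it undetermined. Their fine structure may therefore matter. Once a window contains more full cubes than a hypersurface can account for, the local polynomial trend is determined, and further detail has little value.

\subsection{Posterior update}

Let $k=\lceil s\rceil$, and let $J$ be a sufficiently large multiple of $\lceil\log_2N\rceil$. Round the coordinates of $x_i$ down to multiples of $2^{-J}$ to get $\tilde x_i$. Clip $y_i$ to $[-2^J,2^J]$ and round it likewise to get $\tilde y_i$. For each cube, a robot stores the sums of $\tilde x_i^\alpha$ and $\tilde y_i\tilde x_i^\alpha$, $\alpha\in\{0,\dots,2k\}^d$, over its own observations accepted by that cube. Algorithm~1 gives the procedure. We assume that an announcement reaches the team before the next observation is processed.

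\begin{algorithm}[t]
\caption{Cooperative mapping with a moment tree}
\begin{algorithmic}[1]
\For{each new observation $(x,y)$}
\State Its owner finds the leaf $Q$ containing $x$.
\If{$Q$ is not blocked}
\State The owner adds $(\tilde x,\tilde y)$ to its moments for $Q$.
\State If its own count in $Q$ is a multiple of $\lceil c_Q/p\rceil$, it announces $Q$.
\State If the announcements of $Q$ account for at least $c_Q$ observations, all robots apply \eqref{eq:rule}.
\EndIf
\State The raw observation is erased.
\EndFor
\State Whenever a map is required, sum the moments over the team and evaluate \eqref{eq:post}.
\end{algorithmic}
\end{algorithm}

Let $\mI_Q$ be Lagrange interpolation on the equispaced tensor grid of $(k+1)^d$ nodes in the closure of $Q$. Let $\mathbf U$ list the nodes of all cubes in the tree. If $Q$ accepted observation $i$, define $L_i$ and $\mathbf l_i$ by
\[
L_iu=(\mI_Qu)(\tilde x_i)=\mathbf l_i^\top u(\mathbf U).
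\]
The summed moments determine $\mathbf G=\sum_i\mathbf l_i\mathbf l_i^\top$ and $\mathbf b=\sum_i\tilde y_i\mathbf l_i$. With $K$ denoting kernel matrices, the output is the sparse posterior
\begin{equation}\label{eq:post}
\begin{aligned}
\tilde\mu(z)&=K_{z\mathbf U}(\mathbf I+\mathbf GK_{\mathbf{UU}})^{-1}\mathbf b,\\
\tilde v(z)&=\kappa(z,z)-K_{z\mathbf U}(\mathbf I+\mathbf GK_{\mathbf{UU}})^{-1}\mathbf GK_{\mathbf Uz}.
\end{aligned}
\end{equation}

\subsection{Error bounds}

\begin{theorem}\label{thm:up}
Suppose that either
\begin{itemize}
\item[(i)] $\rho$ is a sufficiently large constant, depending only on $d$ and the kernel; or
\item[(ii)] $d=2$, $\nu-m\le1/2$, and $\rho>1$ is arbitrary.
\end{itemize}
There are $j_0$, $A$ and $\varepsilon_0$, depending only on $d$, the kernel and $\rho$, with the following property. For every $p$ and every design, after every observation,
\[
\E\big(\tilde\mu(z)-f(z)\big)^2\le(1+2\varepsilon_0)^2\,\tilde v(z)\le\rho\,v(z)\qquad\text{for all }z\in Z.
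\]
The tree has $M=O_\rho(S\log^2N)$ cubes, and $M=O_\rho(S)$ if $\gamma>0$. Each cube takes $O_\rho(\log N)$ bits.
\end{theorem}
\begin{proof}
See Appendix A, and Appendix B for the additional step in case (ii).
\end{proof}

\section{Optimality and Complexity Analysis}

\subsection{Lower bound}

\begin{theorem}\label{thm:low}
There are $c,C>0$, depending only on $d$ and the kernel, such that the following holds for all $\rho\ge1$. Suppose two robots exchange at most $b$ bits in a randomized interactive protocol, after which robot 1 outputs a $\rho$-competitive map. Then
\[
b\ge\lfloor c\rho^{-C}S\rfloor .
\]
The same bound holds for a $\rho$-competitive one-pass algorithm with $b$ bits of memory. Both statements remain true if \eqref{eq:comp} is required only after summing over $z\in Z$.
\end{theorem}
\begin{proof}
See Appendix C.
\end{proof}

In the plane, the hard design is a lawnmower survey in which two robots follow almost the same tracks. One stops at regularly spaced sites, and the other stops beside a random half of them. Subtracting paired readings cancels the fine fluctuations of the field and reveals the slope across the track. The proof shows that this cancellation costs a constant number of bits per site. If the positions were public, linearity of the posterior mean would let each robot send one number per test point.

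Let $\nu>1$ and $d\ge2$, and fix $T$. By Theorem~\ref{thm:low}, a team whose combined state has $N^{o(1)}$ bits has competitive ratio at least $N^{\gamma/C-o(1)}$, however often its members communicate. This covers the scheme of \cite{ding} when run with such a kernel, a fixed team, a fixed point budget and $O(\log N)$-bit numbers. No change of deletion score or fusion rule avoids the loss.

\subsection{Complexity analysis}

\textbf{Memory:} each robot stores $O_\rho(M\log N)$ bits. With $p=1$ this matches Theorem~\ref{thm:low} within a factor $O(\log^3N)$, and within $O(\log N)$ when $\gamma>0$.

\textbf{Communication:} robots that hold their own data can pass a single summary around a spanning tree of an undirected network. Each inserts its data as in the case $p=1$, and the result is broadcast. Every link carries at most three summaries, whatever the size of the team. Conversely, Theorem~\ref{thm:low} applies to the traffic across every cut of the network.

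In online operation, each cube is announced at most $p$ times during the entire mission. The moments are additive and are integers after scaling. Average consensus converges geometrically under the network assumptions of \cite{ding} (see \cite{nedic}), so consensus followed by rounding recovers their sums exactly.

Table~\ref{tab} lists the optimal costs for the usual planar kernels.

\begin{table}[h]
\centering
\caption{Bits necessary and sufficient for ratio $1+\varepsilon$ in the plane, for fixed $\varepsilon$ and up to logarithmic factors.}
\label{tab}
\renewcommand\arraystretch{1.4}
\begin{tabular}{cccc}
\hline
 & $\nu=1/2$ & $\nu=3/2$ & $\nu=5/2$\\
\hline
One test point & $1$ & $N^{1/4}$ & $N^{1/6}$\\
$T$ test points & $\min\{T,N^{2/3}\}$ & $\min\{T^{3/8}N^{1/4},N^{2/5}\}$ & $\min\{T^{5/12}N^{1/6},N^{2/7}\}$\\
\hline
\end{tabular}
\end{table}

\section{CONCLUSIONS}

Up to logarithmic factors, \eqref{eq:S} is both the communication cost and the memory cost of matching centralized GPR for Mat\'ern fields. Rough fields need only polylogarithmically many bits per map point. Differentiable fields in dimension at least two need enough bits to resolve hypersurfaces.

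These are worst-case results, and the constants are not optimized. In Theorem~\ref{thm:up}(ii), the dependence of $A$ on $\rho$ comes from compactness and is not explicit. We have not treated integer $\nu$, the squared exponential kernel, paths that depend on the readings, or ratio $1+\varepsilon$ outside case (ii).

\section*{APPENDIX A: Proof of Theorem~\ref{thm:up}}

\subsection*{1. Standard Sobolev estimates}

Fix a smooth $\chi$ with $0\le\chi\le1$, equal to $1$ on $|x|\le1/4$ and supported in $|x|<1/2$. Write $u=\sum_{n\ge0}u_n$, where $u_0$ has frequencies $|\omega|\le1$ and $u_n$ has frequencies $2^{n-1}<|\omega|\le2^n$. Put $a_n=\|u_n\|$, so that $\sum a_n^2=\|u\|^2$.

For any family of balls $B$ with radius $O(2^{-j})$ and $2^{-j}$-separated centers,
\begin{equation}\label{eq:sample}
\Big(\sum_B\sup_B|\partial^\alpha u_n|^2\Big)^{1/2}\lesssim_\alpha 2^{n(|\alpha|-s)+\max(n,j)d/2}\,a_n .
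\end{equation}
To see this, tile $\R^d$ by cubes of side $2^{-\max(n,j)}$. Each tile meets $O(1)$ balls. Apply the Sobolev inequality on each tile, sum, and use $\|\partial^\beta u_n\|_2\lesssim2^{n(|\beta|-s)}a_n$.

\begin{lemma}\label{lem:sob}
For $u\in H^s$ the following hold.
\begin{itemize}
\item[(a)] The derivatives of $u$ of order at most $m$ are $O(\|u\|)$. Those of order $m$ are $(\nu-m)$-H\"older with constant $O(\|u\|)$.
\item[(b)] $\sum_Q\ell_Q^{-2\nu}\sup_Q|u-\mI_Qu|^2\lesssim\|u\|^2$, where $Q$ runs over all dyadic cubes in $\mX$.
\item[(c)] $\|\chi((\cdot-z)/\ell)\,u\|\lesssim\|u\|+\ell^{-\nu}\sup_{B(z,\ell)}|u|$ for all $z$ and all $\ell>0$.
\item[(d)] If $\psi\in C_c^\infty$, $r\le1$ and the points $x_j$ are $r$-separated, then $\|\sum_jt_jr^\nu\psi((\cdot-x_j)/r)\|^2\lesssim_\psi\sum_jt_j^2$.
\end{itemize}
\end{lemma}
\begin{proof}
Part (a) is the Sobolev embedding.

For (b), consider the cubes of side $2^{-j}$. On such a cube, the interpolation error of $u_n$ is $O(\sup_Q|u_n|)$ and also $O(2^{-j(k+1)}\sup_Q|\nabla^{k+1}u_n|)$. By \eqref{eq:sample}, the square root of the contribution of these cubes is at most a constant times
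\[
\sum_{n\ge j}2^{-(n-j)\nu}a_n+\sum_{n<j}2^{-(j-n)(k+1-s)}a_n .
\]
Young's convolution inequality gives (b).

For (c) and (d), the Fourier transform shows that $\|\ell^\nu G(\cdot/\ell)\|\le\|G\|$ when $\ell\le1$. This reduces (d) to $r=1$, where bounded overlap controls the $H^{\lceil s\rceil}$ norm.

In (c), the cutoffs with $\ell>1$ are uniformly bounded multipliers. For $\ell\le1$, split $U(x)=\ell^{-\nu}u(z+\ell x)$ at frequency $1$. The high part has $H^s$ norm $O(\|u\|)$ and is therefore bounded by $O(\|u\|)$. By Cauchy--Schwarz in frequency, each derivative of the low part of order greater than $\nu$ is $O(\|u\|)$. Taylor's formula and the equivalence of norms on polynomials bound its remaining derivatives on $B(0,1)$ by $O(\|u\|+\sup_{B(0,1)}|U|)$. The same bound follows for $\|\chi U\|$, and we scale back.
\end{proof}

\subsection*{2. More than a hypersurface determines the trend}

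\begin{lemma}\label{lem:rigid}
There is an integer $K_0\ge1$ with the following property. Let $\|u\|\le1$. Suppose a dyadic cube $W$ of side $\ell$ contains $K_0(\ell/r)^{\bar d}$ dyadic cubes of side $r$, each containing a point where $|u|\le r^\nu$. Then $|\partial^\alpha u|\lesssim\ell^{\nu-|\alpha|}$ within distance $2\ell$ of $W$, for all $|\alpha|\le m$.
\end{lemma}
\begin{proof}
Translate, replace $u$ by $U=\ell^{-\nu}u(\ell\,\cdot)$ and replace $r$ by $r/\ell$. Then $W=[0,1)^d$. Let $P=\sum_{i\le m}P_i$ be the Taylor polynomial of $U$ at $0$, split into homogeneous parts, and put $M_i=\max_{|x|=1}|P_i(x)|$. By Lemma~\ref{lem:sob}(a), the derivatives of $U-P$ up to order $m$ are $O(1)$ on $\Omega=B(0,10d)$. It therefore suffices to prove the following: if $\max_iM_i$ exceeds a large constant, then $\{|U|\le r^\nu\}$ meets only $O(r^{-\bar d})$ dyadic cubes of side $r$ in $W$.

Let $L$ be a large constant, and choose $j$ to maximize $L^jM_j$. Then $M_j\ge L^{-m}\max_iM_i$, and $M_i\le M_j/L$ for $i>j$. On $\Omega$, the derivatives of order $j$ of $U$ and of $P_j$ differ by $O(M_j/L+1)$. If $j=0$, then $|U|>1$ on $\Omega$ and we are done. This is the only case when $\nu<1$.

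Let $j\ge1$, and choose a unit vector $w$ with $|P_j(w)|=M_j$, so that $|\partial_w^jP_j|=j!M_j$. Choose a basis of unit vectors $w_1,\dots,w_d$ within a small constant distance of $w$, with condition number $O(1)$. Write $D^\beta$ for derivatives in this basis. For $L$ and then $\max_iM_i$ large enough,
\[
|D^\beta U|\ge M_j/4>m^m\quad\text{on }\Omega\text{ whenever }|\beta|=j.
\]

Tile space by closed parallelepipeds with edges $rw_i$, and keep the tiles that meet the $1$-neighborhood of $W$. They lie in $\Omega$, and their edges lie on $O(r^{1-d})$ lines. Let $n_\beta$ count the tiles in which $D^\beta U$ has a zero. Thus $n_\beta=0$ for $|\beta|=j$.

Let $|\beta|<j$. If no $D_iD^\beta U$ vanishes in a tile, then $D^\beta U$ is monotone in each coordinate there and attains its extremes at vertices. If it also has a zero in that tile, it has one on an edge. By Rolle's theorem, it has at most $j$ zeros in $\Omega$ on each of the lines. Hence
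\[
n_\beta\le\sum_{|\beta'|=|\beta|+1}n_{\beta'}+O(r^{1-d}),
\]
and downward induction gives $n_\beta=O(r^{1-d})$ for all $|\beta|\le j$.

Finally, let $x\in W$, and suppose that none of $U,D_1U,\dots,D_1^{j-1}U$ vanishes on $x+[-r,r]w_1$. A function with no zero on an interval, whose derivative has modulus at least $B$, has modulus at least $Bt$ at distance $t$ or more from both ends. Applying this $j$ times with $t=r/j$ gives $|U(x)|>m^m(r/j)^j\ge r^\nu$. So $W\cap\{|U|\le r^\nu\}$ lies within distance $r$ of $O(r^{1-d})$ tiles.
\end{proof}

\subsection*{3. Size of the tree}

A split cube has accepted at least $c_Q$ observations. Every cube has accepted at most $c_Q+p(\lceil c_Q/p\rceil-1)\le2c_Q$.

In this step, constants may depend on $j_0$ and $A$. Let $s_j$ count the split cubes of side $2^{-j}$. Then $s_j\le2^{jd}$ and $s_j\lesssim N2^{-2\nu j}$. So the depth is $O(\log N)$ and $\sum_js_j\lesssim N^{d/(2\nu+d)}$. We take $J$ large enough that every cube of the tree has side at least $2^{-J}$. Rounding then keeps each observation in its cube.

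There are $O(\min\{2^{id},T\})$ windows of side $2^{-i}$. Charge each split to a window that permitted it in \eqref{eq:rule}. This gives
\[
s_j\lesssim\sum_{i\le j}\min\{2^{id},T\}\,2^{(j-i)\bar d}.
\]
If $\bar d=0$, summing over $j$ gives $O(T\log^2N)$. If $\bar d=d-1\ge1$, the right side is $O(T^{1/d}2^{j(d-1)})$, and
\[
\sum_js_j\lesssim\sum_j\min\{T^{1/d}2^{j(d-1)},\,N2^{-2\nu j}\}\lesssim T^{(1-\gamma)/d}N^\gamma .
\]
Since $M=2^{j_0d}+2^d\sum_js_j$, the size bounds follow. Each moment is an $O(J)$-bit integer times a fixed power of $2$.

\subsection*{4. Error from using moments}

Let $\mathcal K$ index the accepted observations, and put $\|u\|_{\mathcal K}^2=\|u\|^2+\sum_{i\in\mathcal K}u(x_i)^2$. Let $v_{\mathcal K}$ be the variance \eqref{eq:v} for these observations alone. We have $2c_Q\le4(2^{j_0}\ell_Q)^{-2\nu}$. Lemma~\ref{lem:sob}(a),(b) and a sufficiently large $J$ therefore give
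\begin{equation}\label{eq:approx}
\sum_{i\in\mathcal K}\big(L_iu-u(x_i)\big)^2\le\varepsilon_0^2\|u\|^2,\qquad
\sum_{i\in\mathcal K}\E(\tilde y_i-y_i)^2\le\varepsilon_0^2 .
\end{equation}
Here $\varepsilon_0=C2^{-\nu j_0}$, with $C$ independent of $j_0$ and $A$.

Let $g$ represent evaluation at $z$ for the inner product $\langle g,u\rangle+\sum_{\mathcal K}L_ig\,L_iu$, and put $t_i=L_ig$. These coefficients depend only on the design. By the Woodbury identity, \eqref{eq:post} says that
\[
\tilde\mu(z)=\sum_it_i\tilde y_i,\qquad
\tilde v(z)=\|g\|^2+|t|^2=\sup_{u\neq0}\frac{u(z)^2}{\|u\|^2+\sum_i(L_iu)^2}.
\]
By \eqref{eq:approx} and the triangle inequality, $\tilde v(z)\le(1+\varepsilon_0)^2v_{\mathcal K}(z)$. Moreover, the functional
\[
u(z)-\sum_it_iu(x_i)=\langle g,u\rangle+\sum_it_i\big(L_iu-u(x_i)\big)
\]
has norm at most $\|g\|+\varepsilon_0|t|$. So the mean squared error of $\sum_it_iy_i$ is at most
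\[
(\|g\|+\varepsilon_0|t|)^2+|t|^2\le(1+\varepsilon_0)^2\tilde v(z).
\]
Rounding the readings adds at most $\varepsilon_0|t|$ to the root mean squared error. Therefore
\begin{equation}\label{eq:chain}
\E\big(\tilde\mu(z)-f(z)\big)^2\le(1+2\varepsilon_0)^2\tilde v(z)\le(1+2\varepsilon_0)^4v_{\mathcal K}(z).
\end{equation}

\subsection*{5. Error from discarding observations}

If nothing was discarded, then $v_{\mathcal K}=v$. Otherwise fix $z\in Z$ and $u$ with $\|u\|_{\mathcal K}\le1$. Let $x$ be a discarded position and $Q$ its blocked leaf.

Let $W$ be the smallest dyadic cube that contains $Q$ and satisfies $\dist(z,W)\le A\ell_W$. It exists because $\mX$ qualifies, and it is a window. By \eqref{eq:rule}, a window is never blocked, so $W\ne Q$. The child of $W$ containing $Q$ fails the distance condition, and so
\begin{equation}\label{eq:far}
|x-z|>A\ell_W/2 .
\end{equation}
Since $Q$ is blocked, $W$ contains $K_0(\ell_W/\ell_Q)^{\bar d}$ split cubes of side $\ell_Q$. Each contains an accepted position where $u^2\le1/c_Q\le(2^{j_0}\ell_Q)^{2\nu}$. Lemma~\ref{lem:rigid}, applied to $2^{-\nu j_0}u$, gives
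\begin{equation}\label{eq:jet}
|\partial^\alpha u|\lesssim2^{\nu j_0}\ell_W^{\nu-|\alpha|}\quad\text{within distance }2\ell_W\text{ of }W,\qquad|\alpha|\le m.
\end{equation}

\emph{Case (i).} Take $j_0=0$ and $A=1$, and let $x$ be a discarded position nearest to $z$. Put $u^*=\chi((\cdot-z)/\ell_W)u$. By \eqref{eq:far}, $u^*$ vanishes at every discarded position. Also $|u^*|\le|u|$ and $u^*(z)=u(z)$. Lemma~\ref{lem:sob}(c) and \eqref{eq:jet} give $\|u^*\|\lesssim1$. Using $u^*$ in \eqref{eq:v} yields $u(z)^2\lesssim v(z)$. Thus $v_{\mathcal K}(z)\lesssim v(z)$, and \eqref{eq:chain} completes this case.

\emph{Case (ii).} Choose $j_0$ and $\varepsilon>0$ with $(1+2\varepsilon_0)^4(1+\varepsilon)\le\rho$. By \eqref{eq:far} and \eqref{eq:jet}, every discarded position satisfies
\[
|\partial^\alpha u(x)|\lesssim2^{\nu j_0}(2|x-z|/A)^{\nu-|\alpha|},\qquad|\alpha|\le m.
\]
Since $\nu>m$, Lemma~\ref{lem:cut} below applies once $A$ is large enough, with $E$ the set of discarded positions. Using its function $\zeta u$ in \eqref{eq:v} gives $u(z)^2\le(1+\varepsilon)v(z)$. Hence $v_{\mathcal K}(z)\le(1+\varepsilon)v(z)$, and \eqref{eq:chain} completes the proof. \hfill$\blacksquare$

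\section*{APPENDIX B: An Almost Lossless Cutoff in the Plane}

Throughout this appendix $d=2$ and $\phi:=\nu-m\le1/2$. Thus $s=m+1+\phi$.

\begin{lemma}\label{lem:synth}
Suppose that $G\in H^s$ and its derivatives up to order $m$ vanish on a closed set $F$. There are smooth functions $\psi$ with $0\le\psi\le1$, equal to $1$ near $F$ and to $0$ beyond distance $1/2$ from $F$, for which $\|\psi G\|$ is arbitrarily small.
\end{lemma}
\begin{proof}
Assume $\|G\|\le1$, and decompose $G=\sum G_n$ as in Appendix A, with $a_n=\|G_n\|$. For $j\ge3$ put $r=2^{-j}$ and $G^j=\sum_{n\le j}G_n$. Take a smooth $\psi_j$ with values in $[0,1]$, equal to $1$ within distance $r$ of $F$ and to $0$ beyond distance $3r$, with $|\partial^\alpha\psi_j|\lesssim_\alpha r^{-|\alpha|}$.

By scaling, multiplication by $\psi_j$ is uniformly bounded for the norm $\|(r^{-2}-\Delta)^{s/2}\cdot\|_2$. This norm dominates $\|\cdot\|$ up to a constant, and the two are comparable on frequencies above $1/r$. Hence $\|\psi_j(G-G^j)\|\to0$. It remains to control $h_j=\psi_jG^j$.

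Let $X$ be a maximal $r$-separated subset of $F$, and define
\[
B_\alpha=r^{|\alpha|-\nu}\Big(\sum_{x\in X}\sup_{B(x,4r)}|\partial^\alpha G^j|^2\Big)^{1/2}.
\]
Define $B^0_\alpha$ in the same way, with the value at $x$ in place of the supremum. For $|\alpha|\ge m+2$, \eqref{eq:sample} gives
\[
B_\alpha\lesssim\sum_{n\le j}2^{(n-j)(|\alpha|-s)}a_n\lesssim1.
\]
For $|\alpha|\le m$ we have $\partial^\alpha G^j=-\sum_{n>j}\partial^\alpha G_n$ on $F$, so
\[
B_\alpha^0\lesssim\sum_{n>j}2^{(j-n)(\nu-|\alpha|)}a_n\lesssim1.
\]

\emph{Claim: $B^0_\alpha\lesssim\sqrt j$ for $|\alpha|=m+1$.} Let $w=\partial^\beta G^j$ with $|\beta|=m$. For $x\in X$ put
\[
g_x=|\nabla w(x)|,\qquad e_x=|w(x)|/r+r\sup_{B(x,4r)}|\nabla^2w|.
\]
We must show that $r^{1-\phi}(\sum g_x^2)^{1/2}\lesssim\sqrt j$. The two preceding bounds give $r^{1-\phi}(\sum e_x^2)^{1/2}\lesssim1$. By symmetry between the coordinates, it is enough to treat the set $X'$ of points with $g_x>100e_x$ and $|\partial_1w(x)|\ge g_x/\sqrt2$.

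Let $x\in X'$ and $|y-x_2|\le r$. By Taylor's formula, $w(\cdot,y)$ has opposite signs at $x_1\pm2r$, and $|\partial_1w|\ge g_x/2$ between these points. So it has a zero there with slope of modulus at least $g_x/2$. Each such zero is used by $O(1)$ points of $X'$.

Write $[g]^2=\sup\sum_i|g(t_{i+1})-g(t_i)|^2$, with the supremum over finite increasing sequences. Between any two zeros of $w(\cdot,y)$ lies a critical point. There is also one to the right of any zero, because $w$ tends to $0$ at infinity. It follows that
\[
\sum_{x\in X':\,|x_2-y|\le r}g_x^2\lesssim[\partial_1w(\cdot,y)]^2 .
\]
The seminorm $[\cdot]$ satisfies $[g]^2\lesssim t^{-1}\|g\|_2^2+t\|g'\|_2^2$ for every $t>0$. Indeed, Cauchy--Schwarz handles increments over intervals shorter than $t$. For longer intervals, apply the Sobolev inequality on a subinterval of length $t$ at each end.

Apply this to the $n$th frequency piece with $t=2^{-n}$, integrate in $y$, and use Minkowski's inequality. We obtain
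\[
r^{1/2}\Big(\sum_{X'}g_x^2\Big)^{1/2}\lesssim\sum_{n\le j}2^{n(1/2-\phi)}a_n\lesssim r^{\phi-1/2}\sqrt j .
\]
The last step uses $\phi\le1/2$. This proves the claim.

Taylor's formula now gives $B_\alpha\lesssim\sqrt j$ for all $|\alpha|\le\lceil2s\rceil$. The balls $B(x,4r)$ cover the support of $\psi_j$. By Leibniz's rule and interpolation, $\|h_j\|_{H^t}\lesssim2^{j(t-s)}\sqrt j$ for $0\le t\le2s$. Hence, for $i\le j$,
\[
|\langle h_i,h_j\rangle|\lesssim\|h_i\|_{H^{2s}}\|h_j\|_2\lesssim2^{-s(j-i)}\sqrt{ij}.
\]
Take convex weights $t_j\propto1/j$ on $j_1\le j\le j_2$. Then
\[
\Big\|\sum t_jh_j\Big\|^2\lesssim\sum jt_j^2=\Big(\sum_{j=j_1}^{j_2}1/j\Big)^{-1}.
\]
Choose $j_1$ large, then $j_2$ large, and set $\psi=\sum t_j\psi_j$.
\end{proof}

\begin{lemma}\label{lem:cut}
For every $\varepsilon>0$ there is $\vartheta>0$ with the following property. Let $\|u\|\le1$ and $z\in\mX$, and let $E\subset\mX\setminus\{z\}$ be finite. Suppose that
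\[
|\partial^\alpha u(x)|\le\vartheta|x-z|^{\nu-|\alpha|}\qquad\text{for }x\in E,\ |\alpha|\le m.
\]
Then there is a smooth $\zeta$ with $0\le\zeta\le1$, $\zeta(z)=1$, $\zeta=0$ on $E$, and $\|\zeta u\|^2\le\|u\|^2+\varepsilon$.
\end{lemma}
\begin{proof}
Suppose there are counterexamples $(u_n,z_n,E_n)$ with $\vartheta_n\to0$. The sets $E_n$ are nonempty. Translate $z_n$ to $0$, let $r_n=\dist(0,E_n)$, and put
\[
U_n=r_n^{-\nu}u_n(r_n\,\cdot),\quad F_n=E_n/r_n,\quad
\mathcal A_n=c_\kappa(\lambda^2r_n^2-\Delta)^{s/2},\quad V_n=\mathcal A_nU_n .
\]
Scaling gives $\|V_n\|_2=\|u_n\|$ and $\|\mathcal A_n(\zeta U_n)\|_2=\|\zeta(\cdot/r_n)u_n\|$.

\emph{Passing to a limit.} The derivatives of order $m$ of $U_n$ are uniformly $\phi$-H\"older. All its derivatives up to order $m$ are at most $\vartheta_n$ at some point of the unit circle. Hence $|U_n(x)|\lesssim(1+|x|)^\nu$. With $\chi_R=\chi(\cdot/R)$, Lemma~\ref{lem:sob}(c) gives
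\begin{equation}\label{eq:bounded}
\|\mathcal A_n(\chi_RU_n)\|_2\lesssim1\qquad\text{uniformly in }n\text{ and }R\ge1.
\end{equation}
Pass to a subsequence along which $r_n\to r$, $U_n\to U$ in $C^m_{\rm loc}$, and $V_n\rightharpoonup V$ in $L^2$. Put $\mathcal A=c_\kappa(\lambda^2r^2-\Delta)^{s/2}$. For fixed $R$, the sequence $\chi_RU_n$ is bounded in $H^s$. It therefore converges to $\chi_RU$ weakly in $H^s$ and strongly in $H^{s-1}$.

Let $F$ be the set of limits of points $x_n\in F_n$ along subsequences. It is closed, $\dist(0,F)\ge1$, and the derivatives of $U$ up to order $m$ vanish on it.

Away from the origin, the convolution kernel of $\mathcal A_n$ is $O(|x|^{-2-s})$ and its gradient is $O(|x|^{-3-s})$. These are the standard bounds for $(1-\Delta)^{s/2}$, and by scaling they are uniform in $n$. We use them twice.

\emph{A commutator identity.} For each $\zeta\in C_c^\infty$,
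\begin{equation}\label{eq:comm}
\mathcal A_n(\zeta U_n)=\zeta(V_n-V)+\mathcal A(\zeta U)+o(1)\quad\text{in }L^2.
\end{equation}
This holds weakly, so it suffices to show that $\mathcal A_n(\zeta U_n)-\zeta V_n$ is precompact. Choose $R$ so that $\chi_R=1$ on the $1$-neighborhood of the support of $\zeta$. The expression then equals
\[
[\mathcal A_n,\zeta](\chi_RU_n)-\zeta\mathcal A_n\big((1-\chi_R)U_n\big).
\]
The values of the symbol of $\mathcal A_n$ at $\omega$ and $\omega'$ differ by $O((1+|\omega-\omega'|)^s(1+|\omega'|)^{s-1})$. By Young's inequality, the commutators are uniformly bounded from $H^{s-1}$ to $L^2$. They converge on the fixed function $\chi_RU\in H^s$, so the first term converges. The second term has fixed compact support. It is bounded in $C^1$ by the kernel bounds, since $\nu<s$. This proves \eqref{eq:comm}.

\emph{Choosing the cutoff.} The pairing of $V_n-\mathcal A_n(\chi_RU_n)$ with a fixed test function is $O(R^{\nu-s})$ for large $R$, uniformly in $n$. With \eqref{eq:bounded}, this gives $\mathcal A(\chi_RU)\rightharpoonup V$ as $R\to\infty$. By Mazur's lemma, there are convex combinations $\zeta_0$ of the $\chi_R$ with $\mathcal A(\zeta_0U)$ arbitrarily close to $V$ in $L^2$.

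Apply Lemma~\ref{lem:synth} to $G=\zeta_0U$ and put $\zeta=(1-\psi)\zeta_0$. We can arrange that $\|\mathcal A(\zeta U)\|_2^2<\|V\|_2^2+\varepsilon$. We have $0\le\zeta\le1$ and $\zeta(0)=1$. The support of $\zeta$ is compact and misses $F$, so it misses $F_n$ for large $n$. By \eqref{eq:comm} and $V_n\rightharpoonup V$,
\[
\begin{aligned}
\|\mathcal A_n(\zeta U_n)\|_2^2&\le\|V_n-V\|_2^2+\|\mathcal A(\zeta U)\|_2^2+o(1)\\
&=\|u_n\|^2-\|V\|_2^2+\|\mathcal A(\zeta U)\|_2^2+o(1).
\end{aligned}
\]
For large $n$, the cutoff $\zeta(\cdot/r_n)$ has all the required properties. This is a contradiction.
\end{proof}

\section*{APPENDIX C: Proof of Theorem~\ref{thm:low}}

A one-pass algorithm gives a protocol: robot 2 runs it on its own data and sends the state to robot 1. So it suffices to treat protocols. We use only the sum of \eqref{eq:comp} over $Z$. Information is measured in nats.

\subsection*{1. An information inequality}

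\begin{lemma}\label{lem:info}
Let the $\sigma_j$ be uniform signs and the $e_j$ standard Gaussians, all independent. Partition their finite index set into blocks $\mJ_z$, and put $V_z=\sum_{j\in\mJ_z}w_j\sigma_je_j$, where $|w_j|\le1$. Let $\Pi$ be the transcript of a deterministic $b$-bit protocol between a party holding $\sigma$ and a party holding $e$. Then
\[
\sum_z\E\big(\E[V_z\mid\sigma,\Pi]\big)^2\le3b .
\]
\end{lemma}
\begin{proof}
The inputs that produce a given transcript form a product set. So $\sigma$ and $e$ are independent given $\Pi$.

Fix a block. Let $\Sigma_\sigma$ and $\Sigma_e$ be the covariance matrices of its variables given $\Pi$, and let $W=\operatorname{diag}(w_j)$. Gram--Schmidt in opposite orders gives $\Sigma_\sigma=LL^\top$ and $\Sigma_e=UU^\top$, with $L$ lower and $U$ upper triangular. Given $\Pi$, the number $d_j=L_{jj}^2\in[0,1]$ is the residual variance of $\sigma_j$ after affine regression on the earlier signs $\sigma_{<j}$ of the block. Likewise, $t_j=U_{jj}^2>0$ is the residual variance of $e_j$ after affine regression on $e_{>j}$. Since $L^\top WU$ is triangular,
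\[
\E\operatorname{Var}(V_z\mid\sigma,\Pi)\ge\E\operatorname{tr}(W\Sigma_eW\Sigma_\sigma)=\E\|L^\top WU\|_F^2\ge\sum_jw_j^2\,\E[d_jt_j].
\]
Pinsker's inequality and the maximum entropy property of the Gaussian give, respectively,
\[
1-\E d_j\le\E\big(\E[\sigma_j\mid\sigma_{<j},\Pi]\big)^2\le2I(\sigma_j;\Pi\mid\sigma_{<j}),\qquad
-\E\ln t_j\le2I(e_j;\Pi\mid e_{>j}).
\]
Also $\E t_j\le1$. For $x\in[0,1]$ and $t>0$ we have $xt\ge2x-t+2\ln t$, as one checks at $x=0$ and $x=1$. Therefore
\[
1-\E[d_jt_j]\le4I(\sigma_j;\Pi\mid\sigma_{<j})+4I(e_j;\Pi\mid e_{>j}).
\]
Since $\E V_z^2=\sum_jw_j^2$, the chain rule gives
\[
\E\big(\E[V_z\mid\sigma,\Pi]\big)^2\le4I(\sigma_{\mJ_z};\Pi)+4I(e_{\mJ_z};\Pi).
\]
All these subvectors are independent. The sum over $z$ is thus at most $4I(\sigma,e;\Pi)\le4b\ln2\le3b$.
\end{proof}

We also use a standard decomposition. If $\|\sum_it_i\varphi_i\|^2\le c_0^{-2}\sum_it_i^2$ for all $t$, then $\kappa-c_0^2\sum_i\varphi_i\otimes\varphi_i$ is positive semidefinite. We may then write
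\begin{equation}\label{eq:split}
f=f_0+c_0\sum_i\xi_i\varphi_i,
\end{equation}
where the $\xi_i$ are standard Gaussians, independent of each other and of the Gaussian field $f_0$. For the families used below, Lemma~\ref{lem:sob}(d) provides a constant $c_0\in(0,1]$.

\subsection*{2. One bit per resolvable test point}

Let $n\le T^{1/d}$ be a positive integer and put $r=1/(2n)$. Choose $n^d$ test points that are $r$-separated, and apply \eqref{eq:split} to the functions $r^\nu\chi((\cdot-z)/r)$ centered at them.

Robot 1 takes no readings. Robot 2 takes $\lceil(\delta r)^{-2\nu}\rceil$ readings at each point of a regular grid in $\mX$ with spacing comparable to $\delta r$, where $\delta$ is small. Suppose $\|u\|^2+\sum_iu(x_i)^2\le1$. Then $|u|\le(\delta r)^\nu$ on this grid. Taylor's formula and polynomial interpolation on nearby grid points give $|u|\lesssim(\delta r)^\nu$ on $\mX$. Hence $v\lesssim(\delta r)^{2\nu}$ everywhere in $\mX$.

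Each chosen point has $\gtrsim T/n^d$ test points within distance $r/4$, counting itself. At those points $f=f_0+c_0r^\nu\xi_z$. Take $\delta=c\rho^{-1/(2\nu)}$ with $c$ small. Competitiveness then forces the mean squared error of the $\xi_z$ given $f_0$, the coins and the transcript, averaged over the chosen points, to be at most $1/4$. The Gaussian entropy bound gives $b\ge n^d$.

The design uses $O((n/\delta)^{2\nu+d})$ readings. Taking $n$ as large as permitted yields
\begin{equation}\label{eq:easy}
b\ge\big\lfloor c\rho^{-C}\min\{T,N^{d/(2\nu+d)}\}\big\rfloor .
\end{equation}
If no positive $n$ is permitted, the right side is zero for suitable constants.

This proves the theorem when $\gamma=0$. From now on let $\nu>1$ and $d\ge2$. Put $\nu'=\min\{\nu,2\}$ and redefine
\[
\delta=c_1\rho^{-1/(2\nu'-2)},
\]
where $c_1\le1/8$ is a small constant. If $\Lambda<\delta^{-C_1}$ for a constant $C_1$, then \eqref{eq:easy} again suffices. So we may assume $\Lambda\ge\delta^{-C_1}$ with $C_1$ large.

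\subsection*{3. The two-track design}

Let $q$ be the largest odd integer with $4c_0^{-2}\delta^{-(d+1)}q^{2\nu+d-1}\le\Lambda$. Then $q\ge\delta^{-3}$ and $q^{d-1}\gtrsim\delta^{d+1}\Lambda^\gamma$. Set
\[
\ell=T^{-1/d},\quad h=\ell/q,\quad\tau=(32q^{d-1})^{-1/2},\quad\eta=\tau h^\nu\ell^{1-\nu},
\]
\[
n_0=\lceil c_0^{-2}\delta^{-(d+1)}h^{-2\nu}\rceil,\qquad\zeta=(c_0h^\nu\sqrt{n_0})^{-1}.
\]
Then $\eta\le h/4$, $h\le\delta\ell$, and $\delta^{d+1}/2\le\zeta^2\le\delta^{d+1}$.

Let $\be$ be the last coordinate vector, and for $z\in Z$ put $z'=z-\delta\ell\be$. Cut the test cube of $z$ by the hyperplane through $z'$ normal to $\be$. Divide this section into $q^{d-1}$ tiles of side $h$, and call their centers the \emph{sites} $x_j$, $j\in\mJ_z$. Since $q$ is odd, $z'$ is a site.

Robot 2 takes $n_0$ readings at every site $x_j$. Draw independent uniform signs $\sigma_j$. Robot 1 takes $n_0$ readings at $x_j-\eta\be$ whenever $\sigma_j=1$. The total number of readings is at most $2n_0Tq^{d-1}\le N$.

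\subsection*{4. The centralized error is small}

We show that
\begin{equation}\label{eq:central}
\E_\sigma v(z)\lesssim\delta^{2\nu'}\ell^{2\nu}.
\end{equation}
Fix $\sigma$, and let $u$ have denominator at most $1$ in \eqref{eq:v}. At every site, $|u|\le n_0^{-1/2}\le h^\nu$.

The line through a site $x$ in direction $\be$ carries $1/\ell$ sites with spacing $\ell$. Suppose $1/\ell\ge m+1$. The Taylor polynomial of $t\mapsto u(x+t\be)$ of degree $m$ is then $O(\ell^\nu)$ at $m+1$ consecutive sites including $x$. So its $i$th coefficient is $O(\ell^{\nu-i})$. If $1/\ell\le m$, the same bound follows directly from Lemma~\ref{lem:sob}(a). In both cases, for $|t|\le\ell$,
\begin{equation}\label{eq:vert}
|\partial_du(x)|\lesssim\ell^{\nu-1},\qquad
|u(x+t\be)-u(x)-t\,\partial_du(x)|\lesssim|t|^{\nu'}\ell^{\nu-\nu'}.
\end{equation}
Taking $x=z'$ gives
\begin{equation}\label{eq:uz}
|u(z)|\lesssim\delta\ell\,|\partial_du(z')|+\delta^{\nu'}\ell^\nu .
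\end{equation}
In particular, $v(z)\lesssim\delta^2\ell^{2\nu}$ for every $\sigma$.

Fix small boxes in $[-1/2,1/2]^{d-1}$ around the nodes of a tensor interpolation grid of degree $m$. If they are small enough, then for any choice of one point per box, every polynomial of degree at most $m$ is bounded at $0$ by a constant times its largest modulus at the chosen points. Scale these boxes by $\delta\ell$ and place them around $z'$ in its hyperplane.

Each box contains $\gtrsim(\delta q)^{d-1}\ge\delta^{-2}$ sites. By Chebyshev's inequality, with probability $1-O(\delta^2)$ at least a quarter of the sites in every box have $\sigma_j=1$. On this event, each box contains a site $x$ with
\[
u(x)^2+u(x-\eta\be)^2\lesssim n_0^{-1}(\delta q)^{1-d}.
\]
Applying \eqref{eq:vert} with $t=-\eta$ gives
\[
|\partial_du(x)|\lesssim\frac{(\delta q)^{(1-d)/2}}{\eta\sqrt{n_0}}+\eta^{\nu'-1}\ell^{\nu-\nu'}
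\lesssim\big(\zeta\delta^{(1-d)/2}+\delta^{\nu'-1}\big)\ell^{\nu-1}\lesssim\delta^{\nu'-1}\ell^{\nu-1}.
\]
On the boxes, $\partial_du$ is within $O((\delta\ell)^{\nu-1})$ of its Taylor polynomial of degree $m-1$ at $z'$. Hence $|\partial_du(z')|\lesssim\delta^{\nu'-1}\ell^{\nu-1}$. By \eqref{eq:uz}, $v(z)\lesssim\delta^{2\nu'}\ell^{2\nu}$ on this event. Its complement contributes $O(\delta^4\ell^{2\nu})$ to the expectation. This proves \eqref{eq:central}.

\subsection*{5. A short protocol cannot find the slope}

Let $\psi(x)=(x\cdot\be)\chi(x)$. Apply \eqref{eq:split} in the form
\[
f=f_0+c_0\sum_j\xi_j\,h^\nu\chi\Big(\frac{\cdot-x_j}{h}\Big)+c_0\sum_{z\in Z}\theta_z\,\ell^\nu\psi\Big(\frac{\cdot-z'+\eta\be}{\ell}\Big).
\]
The supports of these functions give, for $j\in\mJ_z$ and some fixed $w_j\in[0,1]$,
\[
\begin{aligned}
(f-f_0)(x_j-\eta\be)&=c_0h^\nu\xi_j,\\
(f-f_0)(x_j)&=c_0h^\nu(\xi_j+\tau w_j\theta_z),\\
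(f-f_0)(z)&=c_0\ell^{\nu-1}(\delta\ell+\eta)\,\theta_z .
\end{aligned}
\]
Write the average noise of robot 2 at $x_j$ as $e_j/\sqrt{n_0}$. Let $R$ collect $f_0$, the coins, the noises of robot 1 (drawn for every site), and the deviations of robot 2's noises from their site averages. Then $R$ is independent of $(\sigma,\xi,\theta,e)$. Given $R$ and $\sigma$, all readings are functions of
\begin{equation}\label{eq:obs}
\xi_j\ \ (\text{for }\sigma_j=1)\qquad\text{and}\qquad Y_j=\xi_j+\tau w_j\theta_z+\zeta e_j\ \ (j\in\mJ_z,\ z\in Z).
\end{equation}

With $V_z$ as in Lemma~\ref{lem:info}, define
\[
\Gamma_z=\theta_z-\frac\tau\zeta V_z-2\tau\sum_{j\in\mJ_z:\,\sigma_j=-1}w_j\xi_j .
\]
Given $\sigma$, this variable is centered and jointly Gaussian with \eqref{eq:obs}. For $j\in\mJ_z$, its covariance with $Y_j$ is $\tau w_j(1-\sigma_j-2\cdot\mathbf 1\{\sigma_j=-1\})=0$. Its covariances with the other variables in \eqref{eq:obs} also vanish. So, given $\sigma$, it is independent of $R$ and all the readings.

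Let $\mV$ be generated by $R$, $\sigma$, the readings of robot 1 and the transcript $\Pi$. We have shown that $\E[\Gamma_z\mid\mV]=0$. Therefore
\[
\E\big(\E[\theta_z\mid\mV]\big)^2\le\frac{2\tau^2}{\zeta^2}\,\E\big(\E[V_z\mid\mV]\big)^2+8\tau^2q^{d-1}.
\]
Conditioning also on $\xi$ and $\theta$ can only increase the expectation on the right. Once $(R,\xi,\theta)$ is fixed, the protocol is deterministic, robot 1's input depends only on $\sigma$, and robot 2's input depends only on $e$. Lemma~\ref{lem:info} gives
\[
\frac1T\sum_z\E\big(\E[\theta_z\mid\mV]\big)^2\le\frac{6b}{32\,\zeta^2Tq^{d-1}}+\frac14 .
\]

Suppose $b\le\zeta^2Tq^{d-1}$. The right side is then less than $1/2$, so the average of $\E\operatorname{Var}(\theta_z\mid\mV)$ exceeds $1/2$. Both $\hat\mu(z)$ and $f_0(z)$ are $\mV$-measurable, and thus
\[
\frac1T\sum_z\E\big(\hat\mu(z)-f(z)\big)^2\ge\tfrac12c_0^2\delta^2\ell^{2\nu}.
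\]
By competitiveness and \eqref{eq:central}, the left side is $O(\rho\,\delta^{2\nu'}\ell^{2\nu})=O(c_1^{2\nu'-2}\delta^2\ell^{2\nu})$. This is a contradiction for small $c_1$. Hence
\[
b>\zeta^2Tq^{d-1}\gtrsim\delta^{2d+2}T\Lambda^\gamma\gtrsim\rho^{-C}S,
\]
which completes the proof. \hfill$\blacksquare$

\end{document}
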